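# Adaptive Neural Control for a Class of Stochastic Nonlinear Systems with Control-Dependent Noise: A Square-Root Threshold for the Necessity of Bounding Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Global adaptive stabilization by state feedback is studied for strict-feedback Itô systems of order $n\ge2$ with unknown parameters, unknown nonlinear functions and unknown disturbances. The control directions are known and the origin is an equilibrium. The noise in each equation may grow with the virtual or actual control $v$ of that equation, according to a known nondecreasing profile $\sigma(|v|)$. It is shown that the prior knowledge required depends on $\sigma_*=\liminf_{v\to\infty}\sigma(v)^2/v$. If $\sigma_*=0$, one switching controller, built from radial basis function networks and a barrier feedback, stabilizes all these systems without knowing any growth bound. If $\sigma_*>0$, no causal controller with unique solutions can even prevent finite escape for all of them, however small the noise coefficient is. In that case, a family of systems described by a Borel set of growth bounds closed under addition has a common stabilizer if and only if the growth is bounded by a known function times an unknown constant. Both proposed controllers give stability in probability and almost sure exponential convergence, with almost surely finitely many parameter updates.

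*Keywords:* Stochastic nonlinear systems, adaptive neural control, adaptive bounding, control-dependent noise, backstepping.

## 1. Introduction

Robust and adaptive control of lower-triangular nonlinear systems has been developed mainly through backstepping. Global designs usually assume that each uncertainty is bounded by a known function multiplied by an unknown constant. This is the adaptive bounding assumption of [1]. By the parameter separation of [2], it also covers nonlinear parametrizations.

Neural networks were introduced to reduce this prior knowledge. Since a network approximates only on a compact set, the resulting designs either use known bounds outside that set [3] or are semi-global [4]. Funnel and prescribed performance controllers [5–7] use gains that become infinite at a barrier. For deterministic plants they give global results with no growth bounds. This suggests that bounding functions might always be avoidable.

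Backstepping was extended to Itô systems with quartic Lyapunov functions in [8], and to noise of unknown covariance in [9]. Funnel control of the mean of a diffusion is treated in [10], and backstepping for stochastic pure-feedback systems in [11]. Lyapunov-based feedback formulas for control-dependent diffusion are given in [12]. In discrete time, exact limits on the uncertainty that feedback can handle are known for several classes [13, 14]. Those limits concern how fast the nonlinearity grows.

Chen, Gui, Guan, Wang and Zhou [15] combine neural approximation with adaptive bounding for a stochastic strict-feedback plant. Their aim is a universal controller giving global asymptotic stability in probability and convergent parameter estimates. Their argument does not reach this aim. It uses the approximation outside its compact set, and it ends with an inequality $LV\le-\lambda V+K$ with $K>0$, which does not imply convergence. Their formulation nevertheless raises a basic question. They assume no known bound for the unknown functions, but they do assume one for the disturbances, which may depend on the whole state. When is such a bound really needed?

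This paper answers the question for plants whose noise may also depend on the virtual controls and on the input. The contributions are as follows.

(i) If the noise profile satisfies $\sigma_*=0$, a single neural controller stabilizes the whole class, with no knowledge of the growth of the nonlinearities (Theorem 2).

(ii) If $\sigma_*>0$, no causal controller with unique solutions prevents finite escape for the whole class (Theorem 3). This covers neural, barrier, switching and randomized controllers. It applies to arbitrarily weak white noise in a control gain, and to noise whose variance is proportional to the control.

(iii) A bounding function is sufficient for every profile (Theorem 1). For $\sigma_*>0$ and Borel families of growth bounds closed under addition, it is also necessary. Theorem 4, the main result, combines these facts into one necessary and sufficient condition.

To the best of our knowledge, the threshold and the necessity statement are new. Several tools are borrowed. Searching through candidate controllers and discarding them by a decay test goes back to [16, 17]. The nested barriers follow [6]. Lyapunov functions of small fractional degree are classical [18]. The ratio of drift to variance as a measure of control authority appears in [19]. Lemma 3 is a variant of an argument of Hurewicz and Kechris [20].

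## 2. Problem formulation and preliminaries

### 2.1. Plant dynamics

Let $n\ge2$. Write $x=(x_1,\dots,x_n)$, $x_{n+1}=u$, $\bar x_i=(x_1,\dots,x_i)$ and $\rho_i=|\bar x_i|$. The plant is

$$
dx_i=\big(g_i(\bar x_i)x_{i+1}+\theta_i^T\psi_i(\bar x_i)+f_i(\bar x_i)+\Delta_i(x,t)\big)dt+\phi_i^T(\bar x_{i+1})\,d\omega,\qquad 1\le i\le n. \tag{1}
$$

Here $\omega$ is a standard finite-dimensional Wiener process, and the state $x$ is measured. The parameters $\theta_i$ and all the functions are unknown. Put $d_i=\theta_i^T\psi_i+f_i+\Delta_i$ and $b_i=g_ix_{i+1}+d_i$.

**Assumption 1.** The functions $g_i,\psi_i,f_i,\phi_i$ are locally Lipschitz. The disturbance $\Delta_i$ is measurable in $t$ and locally Lipschitz in $x$, uniformly on bounded time intervals.

A *noise profile* is a nondecreasing, locally Lipschitz function $\sigma:[0,\infty)\to[0,\infty)$ with $\sigma(0)=0$. One profile is fixed and known, and

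$$
\sigma_*=\liminf_{v\to\infty}\frac{\sigma(v)^2}{v}\in[0,\infty].
$$

An *envelope* is a continuous nondecreasing function $M:[0,\infty)\to[1,\infty)$.

**Assumption 2.** There is an envelope $M$, not necessarily known, such that

$$
\frac1{M(\rho_i)}\le g_i\le M(\rho_i),\qquad |d_i|\le M(\rho_i)\rho_i,\qquad |\phi_i|\le M(\rho_i)\big(\rho_i+\sigma(|x_{i+1}|)\big). \tag{2}
$$

Let $\Sigma(M)$ be the set of plants satisfying Assumption 1 and (2). It increases with $M$. For a family $\mathcal M$ of envelopes, let $\Sigma(\mathcal M)=\bigcup_{M\in\mathcal M}\Sigma(M)$. The family represents the designer's prior knowledge.

**Remark 1.** After sign changes of the coordinates and the input, every plant of [15] with $\phi_i(0)=0$ satisfies (2) with $\sigma\equiv0$. White noise in the gains $g_i$ corresponds to $\sigma(v)=v$.

**Definition 1.** An envelope $\Phi$ is a *bounding function* for $\mathcal M$ if each $M\in\mathcal M$ satisfies $M\le p^*\Phi$ for some constant $p^*$, which may depend on $M$.

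**Definition 2.** A *causal controller* is a progressively measurable rule that computes $u(t)$ from $t$, the path $x|_{[0,t]}$ and a random seed of fixed law drawn at time zero. It is *well posed* for a plant if the following hold for every $x(0)$.

* The closed loop has a weak solution on $[0,\infty)$.
* If $\tau$ is the minimum of a constant and the exit time of $x$ from an open set, then all weak solutions defined up to $\tau$ give the same law to $x(\cdot\wedge\tau)$.

Thus well-posedness asks only for uniqueness and the absence of finite escape. The controllers constructed below have pathwise unique strong solutions.

**Definition 3.** A controller *stabilizes* a plant if it is well posed, $x(t)\to0$ almost surely for every $x(0)$, and

$$
\lim_{x(0)\to0}P\Big\{\sup_{t\ge0}|x(t)|\ge\varepsilon\Big\}=0\qquad\text{for every }\varepsilon>0.
$$

The generator of (1) is

$$
LV=\partial_tV+\sum_jb_j\,\partial_jV+\frac12\sum_{j,k}\phi_j^T\phi_k\,\partial_j\partial_kV .
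$$

The first lemma is the maximal inequality for nonnegative supermartingales [21].

**Lemma 1.** Let $Y\ge0$ be a continuous Itô process on $[t_0,\tau)$ with drift at most a constant $c\ge0$, where $\tau\le t_0+T$. Then

$$
P\Big\{\sup_{t_0\le t<\tau}Y(t)\ge N\,\Big|\,\mathcal F_{t_0}\Big\}\le\frac{Y(t_0)+cT}{N}.
$$

If $c=0$, no bound on $\tau$ is needed.

**Lemma 2.** Let $\omega$ be scalar and let $\tau$ be a bounded stopping time. Let $\vartheta$ be progressively measurable with $\int_0^\tau\vartheta^2dt<\infty$, and put

$$
\mathcal E_t(\vartheta)=\exp\Big(\int_0^t\vartheta\,d\omega-\frac12\int_0^t\vartheta^2dt\Big).
$$

Suppose that $\vartheta$ or $\mathcal E(\vartheta)$ is bounded by a constant on $[0,\tau]$. Then $Q=\mathcal E_\tau(\vartheta)P$ is a probability measure that is equivalent to $P$ and agrees with $P$ on $\mathcal F_0$. Under $Q$, the process $\omega-\int_0^{\cdot\wedge\tau}\vartheta\,dt$ is a Wiener process. If $Q'$ arises in the same way from $\vartheta'$, then every event $E$ satisfies

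$$
|Q(E)-Q'(E)|^2\le\frac14E_Q\int_0^\tau(\vartheta-\vartheta')^2dt. \tag{3}
$$

The first part is Girsanov's theorem [21]. Inequality (3) is Pinsker's inequality: when the expectation in (3) is finite, the relative entropy of $Q$ with respect to $Q'$ is half of that expectation.

**Lemma 3.** Let $\mathcal M$ be a nonempty family of envelopes that is closed under addition and Borel for locally uniform convergence. If $\mathcal M$ has no bounding function, then every envelope lies below a member of $\mathcal M$.

*Proof.* Call a set of envelopes *small* if it has a bounding function. A set that is bounded at each integer point is small. A countable union of small sets is small: given bounding functions $\Phi_k$, take an envelope with $\Phi(\rho)\ge\max_{k\le\rho+1}\Phi_k(\rho)$.

A Borel subset of a Polish space is a continuous image of a Polish space [22, Theorem 13.7]. So $\mathcal M=\{M_q:q\in X\}$, where $X$ is a complete separable metric space and $q\mapsto M_q$ is continuous. Remove from $X$ all open sets with small image. Their union equals a countable subunion, so its image is small. The remaining closed set $Y$ is therefore nonempty, and no nonempty relatively open $O\subset Y$ has small image. Hence

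$$
\sup_{q\in O}M_q(r)=\infty \tag{4}
$$

for some integer $r$, and by monotonicity for all larger $r$.

Let $F$ be an envelope. Put $O_0=O_1=Y$ and choose integers $r_0<r_1$ satisfying (4) for $Y$. Suppose that $O_j,O_{j+1},r_j,r_{j+1}$ have been chosen. Choose a nonempty relatively open $O_{j+2}$ of diameter at most $2^{-j}$ whose closure lies in

$$
\{q\in O_j:\ M_q(r_j)>F(r_{j+1})\}.
$$

Then choose an integer $r_{j+2}>r_{j+1}$ satisfying (4) for $O_{j+2}$.

The even sets shrink to a point $q$ and the odd sets to a point $q'$. The member $M=M_q+M_{q'}$ of $\mathcal M$ satisfies $M(r_j)>F(r_{j+1})$ for all $j$. Thus $M\ge F$ on $[r_0,\infty)$. Since $M\ge1$, the member $\lceil F(r_0)\rceil M$ lies above $F$ everywhere. ∎

### 2.2. RBFNN approximation

A Gaussian radial basis function neural network (RBFNN) has the form

$$
W^TS(Z)=\sum_{j=1}^lw_j\exp\big(-|Z-\mu_j|^2/\eta_j^2\big).
$$

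Such networks approximate every continuous function uniformly on a compact set [23]. By continuity, the weights, centers and widths may be taken rational. There are countably many rational networks.

We use the network input $Z=(|x|,x/|x|)$ and the *neural feedback*

$$
k(x)=|x|\,W^TS(Z),\qquad k(0)=0. \tag{5}
$$

Its gradient is bounded on bounded sets, so it is locally Lipschitz.

A function is said to be *of degree* $m>0$ if it is smooth away from the origin and agrees near the origin with a positively homogeneous function of degree $m$.

**Lemma 4.** If $\alpha$ is of degree $1$ and $r>0$, then some rational neural feedback satisfies $|k(x)-\alpha(x)|\le|x|$ for $|x|\le r$.

*Proof.* For small $|x|$, the ratio $\alpha(x)/|x|$ depends only on $x/|x|$. It therefore extends to a continuous function of $Z$ on the compact set $[0,r]\times S^{n-1}$. Approximate this function within $1$. ∎

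## 3. Adaptive control design and stability analysis

Fix a desired decay rate $\lambda>0$. Both adaptive controllers are built from *trials*. A trial uses a locally Lipschitz feedback $k$ with $k(0)=0$ and a threshold $R\ge2$. Begun at a stopping time $t_0$, it applies $u=k(x)$ until the first time at which

$$
|x(t)|=R\,|x(t_0)|\,e^{-\lambda(t-t_0)}. \tag{6}
$$

By convention, a trial begun at $x=0$ never ends.

For every plant, the solution exists uniquely throughout a trial, because it is bounded by the right side of (6). A nonzero solution does not reach the origin during a trial, since $\log|x|$ has bounded Itô coefficients. If a trial never ends, then $x$ and $u$ are $O(e^{-\lambda t})$.

### 3.1. Backstepping design for a given envelope

Fix an envelope $M$. In this subsection $C(\cdot)\ge1$ denotes a finite nondecreasing function that may change from line to line. It may depend on $M,\sigma,\lambda,n$ and on objects already constructed, but not on the plant in $\Sigma(M)$. Since $\sigma$ is locally Lipschitz, (2) gives

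$$
|b_j|+|\phi_j|\le C(\rho_{j+1})\rho_{j+1}. \tag{7}
$$

Let $\chi:[0,\infty)\to[0,1]$ be smooth, equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. Let $\varpi$ be smooth, odd and nondecreasing, equal to $0$ on $[0,2]$ and to $1$ on $[3,\infty)$. With $\rho_0=\alpha_0=0$ and $\varpi(z/0)=\operatorname{sgn}z$, define

$$
z_i=x_i-\alpha_{i-1},\qquad \alpha_i=-K_i(\rho_i)\,\rho_i\,\varpi(z_i/\rho_{i-1}). \tag{8}
$$

The gains $K_i$ will be smooth, positive and constant near zero. Then $\alpha_i$ is of degree $1$. In particular, it is smooth near points with $\bar x_{i-1}=0$ and $x_i\ne0$, because the factor $\varpi$ is locally constant there.

Since $b_i=g_i(\alpha_i+z_{i+1})+d_i$, the condition $|z_{i+1}|\le3\rho_i$ implies

$$
\operatorname{sgn}(z_i)\,b_i\le\Big(4M(\rho_i)-\frac{K_i(\rho_i)}{M(\rho_i)}\,\big|\varpi(z_i/\rho_{i-1})\big|\Big)\rho_i. \tag{9}
$$

Put $\lambda_i=\lambda/2+n-i$. We construct $K_i$ and a positive definite, radially unbounded function $V_i(\bar x_i)$ of degree $1/2$ such that

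$$
LV_i\le-\lambda_iV_i\qquad\text{whenever }\bar x_i\ne0\text{ and }|z_{i+1}|\le3\rho_i. \tag{10}
$$

The function $V_i$ will be strictly concave in $x_i$ wherever $\alpha_i\ne0$. The contribution of $\phi_i$ to $LV_i$ is then bounded above independently of the gain.

**Step 1.** Take $V_1=|x_1|^{1/2}$. Its second derivative is negative, so (9) gives $LV_1\le\frac12(4M-K_1/M)V_1$. Thus (10) holds if $K_1\ge M(4M+2\lambda_1)$.

**Step $i$ $(2\le i\le n)$.** Write $y=\bar x_{i-1}$, $\rho=|y|$, $v=x_i$ and $z=z_i$. Let

$$
h=(\rho^2+z^2)^{1/4},\qquad F=\epsilon(\rho)^2h,\qquad A=V_{i-1}+F,
$$

where the smooth weight $\epsilon>0$ is chosen below. For $y\neq0$,

$$
h_v=\tfrac12z(\rho^2+z^2)^{-3/4},\qquad h_{vv}=\tfrac14(2\rho^2-z^2)(\rho^2+z^2)^{-7/4}. \tag{11}
$$

Assume $|z_{i+1}|\le3\rho_i$ throughout this step.

*(a) The inner region $D=\{y\ne0,\ |z|\le3\rho\}$.* Here $\rho_i\le C(\rho)\rho$, and (10) is available for $V_{i-1}$. Put $\bar\epsilon=\epsilon+\rho|\epsilon'|+\rho^2|\epsilon''|$. On $D$, the derivatives of $h$ of order $j\le2$ are bounded by $C(\rho)\rho^{1/2-j}$. Using (7) for the first $i-1$ equations,

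$$
LF\le C(\rho)\bar\epsilon^2\rho^{1/2}+F_vb_i+w^T\phi_i+\tfrac12F_{vv}|\phi_i|^2, \tag{12}
$$

where

$$
w=\sum_{j<i}F_{x_jv}\,\phi_j,\qquad |w|\le C(\rho)\,\epsilon\bar\epsilon\,\rho^{-1/2}.
$$

The derivative $F_v$ has the sign of $z$, so (9) gives $F_vb_i\le C(\rho)\epsilon^2\rho^{1/2}$. The last two terms of (12) are treated in two cases.

* If $|z|\le2\rho$, then $\alpha_i=0$ and $|x_{i+1}|\le3\rho_i$. Hence $|\phi_i|\le C(\rho)\rho$, and the two terms are at most $C(\rho)\bar\epsilon^2\rho^{1/2}$.
* If $2\rho\le|z|\le3\rho$, then $-F_{vv}\ge\epsilon^2\rho^{-3/2}/C(\rho)$ by (11). Completing the square, the two terms sum to at most $|w|^2/(2|F_{vv}|)\le C(\rho)\bar\epsilon^2\rho^{1/2}$.

Now $\lambda_{i-1}=\lambda_i+1$ and $\rho^{1/2}\le C(\rho)V_{i-1}$. So there is a finite nondecreasing $C_*\ge1$, independent of $\epsilon$ and $K_i$, with

$$
LA+\lambda_iA\le\big(C_*(\rho)\bar\epsilon^2-1\big)V_{i-1}\qquad\text{on }D.
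$$

Choose

$$
\epsilon(\rho)=c\sum_{k\ge1}\frac{2^{-k}\chi(\rho/k)}{C_*(2k)}.
$$

This function is smooth and positive, and equals a constant $\epsilon_0$ on $[0,1]$. Its $k$th term vanishes for $\rho\ge2k$, so $\bar\epsilon\le1/C_*(\rho)$ when $c>0$ is small. Therefore $LA\le-\lambda_iA$ on $D$, for every choice of $K_i$.

*(b) Smoothing along the axis $y=0$.* Let $\ell$ be smooth on $(0,\infty)$ with $0<\ell(s)\le\min(s,1)$, with $\ell(s)=s$ for $s\le1/2$ and $\ell(s)=1$ for $s\ge2$. For $0<\eta\le1/2$, put

$$
\zeta=\chi\Big(\frac{\rho}{\eta\,\ell(|v|)}\Big),\qquad V_i=(1-\zeta)A+\zeta\,\epsilon_0^2|v|^{1/2},
$$

with $\zeta=0$ at $v=0$. This changes $A$ only in the tube

$$
T=\{v\ne0,\ \rho\le2\eta\,\ell(|v|)\},
$$

which is closed in $\mathbb R^i\setminus\{0\}$. In $T$ we have $\rho\le1$ and $\rho+|\alpha_{i-1}|\le c_1\eta|v|$, with $c_1$ independent of $\eta$. For small $\eta$, it follows that $T\cap D=\emptyset$ and that $z$ and $v$ have the same sign in $T$.

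In $T$, write $h=|v|^{1/2}G(\rho/v,\alpha_{i-1}/v)$ with $G(a,b)=(a^2+(1-b)^2)^{1/4}$. The function $G$ is smooth near $(0,0)$ and $G(0,0)=1$. Also, $V_{i-1}$ is independent of $v$ and is $O(\eta^{1/2}|v|^{1/2})$ in $T$. Finally, $s\ell'/\ell$ and $s^2\ell''/\ell$ are bounded. Hence, for $j=0,1,2$,

$$
\big|\partial_v^j\big(A-\epsilon_0^2|v|^{1/2}\big)\big|\le c_2\eta^{1/2}|v|^{1/2-j},\qquad |\partial_v^j\zeta|\le c_2|v|^{-j}\qquad\text{in }T,
$$

with $c_2$ independent of $\eta$. Fix $\eta$ so small that, in $T$, each $\partial_v^jV_i$ differs from $\partial_v^j(\epsilon_0^2|v|^{1/2})$ by at most half of the latter's absolute value.

The function $V_i$ is then positive definite, radially unbounded and of degree $1/2$. Using the last estimate inside $T$ and (11) outside $T$, we obtain

$$
\operatorname{sgn}(z)\,\partial_vV_i>0,\qquad \partial_v^2V_i<0\qquad\text{on }D'=\{\bar x_i\ne0,\ |z|\ge3\rho\}. \tag{13}
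$$

Since $V_i=A$ in a neighborhood of $D$, inequality (10) holds on $D$.

*(c) The outer region $D'$.* This set is closed in $\mathbb R^i\setminus\{0\}$ and agrees with a cone near the origin. Compactness and homogeneity strengthen (13) to

$$
|\partial_vV_i|\ge\frac{\rho_i^{-1/2}}{C(\rho_i)},\qquad -\partial_v^2V_i\ge\frac{\rho_i^{-3/2}}{C(\rho_i)}\qquad\text{on }D'.
$$

The derivatives of $V_i$ of order $j\le2$ are bounded by $C(\rho_i)\rho_i^{1/2-j}$. Complete the square in $\phi_i$ as before, and use (7) for the first $i-1$ equations. Since $|\varpi|=1$ on $D'$, inequality (9) yields

$$
LV_i+\lambda_iV_i\le|\partial_vV_i|\Big(4M-\frac{K_i}{M}\Big)\rho_i+C(\rho_i)\rho_i^{1/2}.
$$

Neither $V_i$ nor $C$ depends on $K_i$. Take the same $C$ in the last two displays and choose $K_i\ge M(4M+C^2)$. This proves (10) on $D'$ and completes the step.

**Final step.** Put $\alpha^M=\alpha_n$ and $V=V_n$. Then $LV\le-\lambda V/2$ whenever $x\ne0$ and $|u-\alpha^M(x)|\le3|x|$.

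For $r\geq0$, the set $\{V\le2\max_{|x|\le r}V\}$ is bounded. On it, $|x|^{1/2}/C(r)\le V\le C(r)|x|^{1/2}$. Put $R_M(r)=5C(r)^4$.

Consider a trial with threshold $R\ge R_M(r)$, begun with $0<|x(t_0)|\le r$, and let $Y(t)=e^{\lambda(t-t_0)/2}V(x(t))$. Whenever $Y(t)\le2Y(t_0)$, we have

$$
|x(t)|\le4C(r)^4|x(t_0)|e^{-\lambda(t-t_0)}.
$$

So the trial can end only after $Y$ has exceeded $2Y(t_0)$. If $|u-\alpha^M(x)|\le3|x|$ during the trial, then $Y$ has nonpositive drift. Lemma 1 now gives the following result.

**Lemma 5.** Let the plant belong to $\Sigma(M)$. Consider a trial begun with $|x(t_0)|\le r$, with threshold $R\ge R_M(r)$ and a feedback satisfying $|k(x)-\alpha^M(x)|\le3|x|$ for $|x|\le Rr$. Conditionally on $\mathcal F_{t_0}$, the trial never ends with probability at least $1/2$.

### 3.2. Adaptive bounding design

Suppose that an envelope $\Phi$ is known and that the plant belongs to $\Sigma(p^*\Phi)$ for an unknown $p^*\ge1$. The controller keeps an integer estimate $\hat p$, initially $1$. It runs a trial with

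$$
k=\alpha^{\hat p\Phi},\qquad R=R_{\hat p\Phi}(|x(t_0)|). \tag{14}
$$

When the trial ends, it increases $\hat p$ by one and begins the next trial.

By Lemma 5, each trial with $\hat p\ge p^*$ ends with conditional probability at most $1/2$. Hence

$$
P\Big\{\sup_t\hat p(t)\ge\lceil p^*\rceil+j\Big\}\le2^{-j},\qquad j=0,1,\dots, \tag{15}
$$

uniformly in $x(0)$. So almost surely some trial never ends, and the solution is global.

Each trial multiplies $|x|$ by at most its threshold. For fixed $N$, the supremum of $|x|$ over the first $N$ trials therefore tends to zero with $x(0)$. Together with (15), this gives stability in probability. We have proved the following theorem.

**Theorem 1.** For every noise profile and every envelope $\Phi$, the controller (14) stabilizes all plants in $\bigcup_{p^*\ge1}\Sigma(p^*\Phi)$. Almost surely, $\hat p$ changes finitely often and $|x(t)|+|u(t)|=O(e^{-\lambda t})$.

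### 3.3. Adaptive neural design without a bounding function

Assume now that $\sigma_*=0$. A failed trial may leave the state where the nonlinearities are much larger than before. We therefore precede each trial by a *recovery phase* of length $n+1$. With probability at least $1/2$, it returns the state to a ball whose radius does not depend on the starting point.

**Step 1: the barrier.** Choose an increasing sequence $v_k$ with

$$
v_k\ge4^k\big(1+\sigma(v_k)^2\big),\qquad k\ge1. \tag{16}
$$

This is the only use of $\sigma_*=0$. Let $I_k=[1-2^{-k},1-2^{-k-1}]$, and let $J_k$ be the right half of $I_k$. Let $B$ be smooth, odd and nondecreasing on $(-1,1)$, with $B=0$ on $[0,1/2]$ and $B=v_k/2$ on $J_k$.

Measure time from the beginning of the recovery phase, and let $x^0$ be the state at that moment. With $\xi_0=0$, the recovery law is

$$
\xi_i=x_i+B(\xi_{i-1})-(1-t)_+x_i^0\quad(1\le i\le n),\qquad u=-B(\xi_n). \tag{17}
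$$

Initially all $\xi_i$ vanish. The closed loop has a unique maximal solution in the domain where all $|\xi_i|<1$.

For the analysis, take a smooth even convex function $U$ on $(-1,1)$ with $U(0)=0$. Choose it so that $U''$ vanishes outside the sets $\pm J_k$, with $\int_{J_k}U''=2^k$ and $U''\le8\cdot4^k$ on $J_k$. Then

$$
2^{k-1}\le U'\le2^{k+1},\qquad U\le k\qquad\text{on }I_k\quad(k\ge2).
$$

In particular, $U(\xi)\to\infty$ as $|\xi|\to1$.

**Step 2: a drift inequality.** Let the plant belong to $\Sigma(M)$. We claim that, at points of the domain where $U(\xi_j)\le N$ for all $j<i$,

$$
LU(\xi_i)\le c-U(\xi_i)^2. \tag{18}
$$

Here and below in this step, $c$ depends only on $M$, $N$ and $|x^0|$, the design data being fixed. For $t>1$ it does not depend on $x^0$.

Indeed, $\bar x_i$ is bounded at such points by (17). So are $b_j$ and $\phi_j$ for $j<i$, and hence so are the Itô coefficients of $B(\xi_{i-1})$. Moreover, $|x_{i+1}+B(\xi_i)|\le c$. The drift of $\xi_i$ therefore differs from $-g_iB(\xi_i)$ by at most $c$, and $g_i\ge1/c$. The squared diffusion coefficient of $\xi_i$ is at most $c\,(1+\sigma(|x_{i+1}|)^2)$.

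Let $|\xi_i|\in I_k$ with $k$ large. The first-order term of $LU(\xi_i)$ is at most $-2^k|B(\xi_i)|/c$. The second-order term vanishes unless $|\xi_i|\in J_k$. In that case $|x_{i+1}|\le v_k$, so by (16) this term is at most $cv_k=2c|B(\xi_i)|$. For all large $k$, therefore,

$$
LU(\xi_i)\le-|B(\xi_i)|\le-\tfrac12v_{k-1}\le-k^2\le-U(\xi_i)^2.
$$

On the remaining compact range of $\xi_i$, all terms are bounded. This proves (18).

**Step 3: the phase is completed.** Let $\tau$ be the smaller of $n+1$ and the lifetime of the solution. We show by induction that each $U(\xi_i)$ is almost surely bounded on $[0,\tau)$.

Stop when some $U(\xi_j)$ with $j<i$ reaches $N$. Up to this time, (18) and Lemma 1 show that $U(\xi_i)$ is almost surely bounded. Letting $N\to\infty$ and using the induction hypothesis proves the claim. The solution thus stays in a compact part of the domain, so it exists on all of $[0,n+1]$.

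**Step 4: return to a fixed ball.** We choose numbers $N_1,\dots,N_n$ independent of $x^0$. Let $E_i$ be the event that $U(\xi_j(t))<N_j$ for all $j\le i$ and all $t\in[j+1,n+1]$. The event $E_0$ is certain.

Suppose that $N_1,\dots,N_{i-1}$ have been chosen. Start at time $i$, and stop at time $n+1$ or when $U(\xi_j)\ge N_j$ for some $j<i$. The process $Y=(t-i)^2U(\xi_i)$ starts from zero. By (18), its drift is at most

$$
2(t-i)U-(t-i)^2U^2+cn^2\le1+cn^2,
$$

with $c$ independent of $x^0$. Put $N_i=2n^2(1+cn^2)$. By Lemma 1, the stopped process reaches $N_i$ with probability at most $1/(2n)$.

On $E_{i-1}$ there is no early stopping, and $U(\xi_i)\le Y$ for $t\ge i+1$. Hence $P(E_{i-1}\setminus E_i)\le1/(2n)$, and $P(E_n)\ge1/2$. By (17), there is a radius $r_M$ such that

$$
P\{|x(n+1)|\le r_M\}\ge\tfrac12\qquad\text{for every }x^0. \tag{19}
$$

Small states remain small with high probability. If $|x^0|\le1/4$, then $u=0$ as long as $|x|\le1/4$. There $L|x|^2\le c|x|^2$. Lemma 1 applied to $e^{-ct}|x|^2$ gives

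$$
P\Big\{\sup_{t\le n+1}|x(t)|\ge\varepsilon\Big\}\le e^{c(n+1)}\frac{|x^0|^2}{\varepsilon^2},\qquad0<\varepsilon\le\tfrac14. \tag{20}
$$

The bounds (2) are uniform in time. So (19) and (20) also hold conditionally on the past when the phase begins at a stopping time.

**Step 5: the adaptive law.** List all pairs consisting of a rational neural feedback (5) and an integer $R\ge2$, so that each pair occurs infinitely often. Stage $j$ consists of a recovery phase followed by a trial with the $j$th pair. When this trial ends, stage $j+1$ begins. This controller depends only on $n$, $\sigma$ and $\lambda$.

Let the plant belong to $\Sigma(M)$. Choose an integer $R\ge R_M(r_M)$. By Lemma 4, some rational neural feedback $k$ satisfies $|k-\alpha^M|\le|x|$ for $|x|\le Rr_M$. By (19) and Lemma 5, each stage that uses the pair $(k,R)$ is the last one with conditional probability at least $1/4$.

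The probability that more than $N$ stages occur therefore tends to zero as $N\to\infty$, uniformly in $x(0)$. In particular, almost surely some trial never ends. For fixed $N$, (6) and (20) show that the supremum of $|x|$ over the first $N$ stages tends to zero in probability as $x(0)\to0$. This gives stability in probability, and proves the following theorem.

**Theorem 2.** If $\sigma_*=0$, the controller of Step 5 stabilizes every plant (1) satisfying Assumptions 1 and 2. Almost surely, the network changes finitely often and $|x(t)|+|u(t)|=O(e^{-\lambda t})$.

**Remark 2.** No fixed finite-dimensional controller with everywhere continuous control and adaptation laws has this property, even without noise. This includes controllers of the form used in [15].

To see this, take $\dot x_1=x_2+f_1(x_1)$ and $\dot x_i=x_{i+1}$ for $i\ge2$, with $x_1(0)=2$. Let $w$ collect $t,x_2,\dots,x_n$ and the controller states, so that $\dot w=F(x_1,w)$ with $F$ continuous. Put $\bar F(x_1)=\max_{|w-w(0)|\le1}|F(x_1,w)|\ge1$. Choose a smooth $f_1$ with $f_1(0)=0$ and

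$$
f_1(x_1)\ge|x_2(0)|+1+x_1^2\bar F(x_1)\qquad(x_1\ge2).
$$

While $|w-w(0)|\le1$ we have $\dot x_1\ge x_1^2\bar F(x_1)$. So $w$ moves by at most $\int_2^\infty x_1^{-2}dx_1=1/2$, and $x_1$ escapes in finite time.

### 3.4. Necessity of a bounding function

Assume now that $\sigma_*>0$. Fix any $\beta\in(0,1]$ and $\delta\in(0,1)$. With $\omega$ scalar, consider

$$
\begin{aligned}
dx_1&=\big(x_2+x_1^2+\Delta_1(x)\big)dt+s\,d\omega,\qquad s=\beta\sigma(|x_2|),\\
dx_i&=x_{i+1}\,dt,\qquad2\le i\le n.
\end{aligned}\tag{21}
$$

Everything except $\Delta_1$ may be known to the controller. Since $\sigma_*>0$, there is $\kappa\ge1$ with

$$
|x_2|\le\kappa(1+s^2)\qquad\text{for all }x_2. \tag{22}
$$

Put $\gamma=2\kappa+2$, and fix an integer $r\ge2$ with $r^2\ge2\kappa$. Fix an initial state with $x_1(0)=a\ge2r/\delta$.

Take any causal controller for which (21) with $\Delta_1=0$ has a weak solution on $[0,1]$. Let $P$ be the underlying probability measure. For integers $j>a$, put

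$$
\tau_j=1\wedge\inf\{t:x_1(t)\notin(r,j)\}.
$$

We first add the disturbance $\gamma s^2$, which overpowers the control but need not satisfy (2). The resulting law is locally equivalent to $P$, so the controller's response stays finite up to each $\tau_j$. This allows the disturbance to be truncated at a level depending only on $x_1$.

**Step 1: an untruncated disturbance.** Let $\vartheta=\gamma s$. For $t\le\tau_j$, the first equation of (21) with $\Delta_1=0$ gives

$$
\log\mathcal E_t(\vartheta)=\gamma\big(x_1(t)-a\big)-\gamma\int_0^t\Big(x_1^2+x_2+\frac\gamma2s^2\Big)dt\le\gamma j,
$$

because the integrand is nonnegative by (22). By Lemma 2, $Q_j=\mathcal E_{\tau_j}(\vartheta)P$ is a probability measure. By optional stopping, $Q_{j+1}$ and $Q_j$ agree on $\mathcal F_{\tau_j}$.

Under $Q_j$ and up to $\tau_j$, the drift of $x_1$ is

$$
x_1^2+x_2+\gamma s^2\ge\tfrac12x_1^2+2s^2.
$$

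Consequently, the drift of $1/x_1$ is at most

$$
-\frac12-\frac{2s^2}{x_1^2}+\frac{s^2}{x_1^3}\le-\frac12-\frac{s^2}{x_1^2}.
$$

Itô's formula, localization and Fatou's lemma yield

$$
E_{Q_j}\Big[\frac1{x_1(\tau_j)}+\frac{\tau_j}2+\int_0^{\tau_j}\frac{s^2}{x_1^2}\,dt\Big]\le\frac1a. \tag{23}
$$

If $x_1(\tau_j)\ne j$, then $x_1(\tau_j)=r$ or $\tau_j=1$. In both cases the bracket in (23) is at least $1/r$. Thus

$$
Q_j\{x_1(\tau_j)=j\}\ge1-\frac ra\ge1-\frac\delta2. \tag{24}
$$

**Step 2: one truncation for all $j$.** For Borel sets $E\subset[r,\infty)\times[0,\infty)$, define

$$
\nu(E)=\lim_{j\to\infty}E_{Q_j}\int_0^{\tau_j}s^2\,\mathbf 1_E(x_1,\gamma s^2)\,dt.
$$

The sequence is nondecreasing, because the $\tau_j$ increase and the $Q_j$ are consistent. So $\nu$ is a measure. By (23), the strip $[k,k+1)\times[0,\infty)$ has mass at most $(k+1)^2/a$. For each integer $k\ge r$ we can therefore choose $H_k$ with

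$$
\nu\big([k,k+1)\times(H_k,\infty)\big)\le2^{-k}\delta^2/\gamma^2.
$$

Take a smooth nondecreasing function $H$ that vanishes on $(-\infty,1]$ and satisfies $H(k)\ge H_k$ for $k\ge r$. Then, for every $j$,

$$
E_{Q_j}\int_0^{\tau_j}\gamma^2s^2\,\mathbf 1_{\{\gamma s^2>H(x_1)\}}\,dt\le\delta^2. \tag{25}
$$

Define

$$
\Delta_1(x)=\min\big\{\gamma\beta^2\sigma(|x_2|)^2,\ H(x_1)\big\}. \tag{26}
$$

This is a fixed, time-invariant, locally Lipschitz function with $0\le\Delta_1\le H(|x_1|)|x_1|$. With or without it, the plant (21) has the envelope $M(\rho)=1+\rho+H(\rho)$.

**Step 3: comparison.** Let $\vartheta'=\Delta_1/s$, with $\vartheta'=0$ when $s=0$. Up to $\tau_j$ we have $0\le\vartheta'\le\sqrt{\gamma H(j)}$. So Lemma 2 defines the probability measure $Q_j'=\mathcal E_{\tau_j}(\vartheta')P$.

The seed has the same law under $Q_j'$ as under $P$. The controller's rule still holds almost surely, since the measures are equivalent. Thus, under $Q_j'$, the same processes $(x,u)$ solve the closed loop (21), (26) up to $\tau_j$. Moreover,

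$$
0\le\vartheta-\vartheta'\le\gamma s\,\mathbf 1_{\{\gamma s^2>H(x_1)\}}.
$$

By (3) and (25), the measures $Q_j$ and $Q_j'$ differ by at most $\delta/2$ on every event. With (24), this gives

$$
Q_j'\{x_1(\tau_j)=j\}\ge1-\delta\qquad\text{for every integer }j>a.
$$

Suppose that the controller were well posed for (21), (26). By uniqueness, its global solution would reach each level $j$ by time $1$ with probability at least $1-\delta$. Then $\sup_{t\le1}x_1(t)=\infty$ with probability at least $1-\delta$, which contradicts the continuity of the paths. We have proved the following theorem.

**Theorem 3.** Let $\sigma_*>0$, $\beta\in(0,1]$ and $\delta\in(0,1)$, and let $x_1(0)\ge2r/\delta$ with $r$ as above. Suppose that a causal controller has a weak solution on $[0,1]$ for (21) with $\Delta_1=0$. Then there is a disturbance (26), satisfying Assumptions 1 and 2, with the following properties.

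(I) For every integer $j>x_1(0)$, the disturbed closed loop has a weak solution up to $\tau_j$ that reaches $x_1=j$ by time $1$ with probability at least $1-\delta$.

(II) The controller is not well posed for the disturbed plant.

**Remark 3.** The disturbance (26) obeys the bound $|\Delta_1(x,t)|\le p_1^*\Phi_1^*(x_1)$ of [15, Assumption 1], with $p_1^*=1$ and $\Phi_1^*=H$. The only difference is that the controller is not given $H$.

### 3.5. The necessary and sufficient condition

The preceding results combine into the main theorem.

**Theorem 4.** Let $n\ge2$ and let $\sigma$ be a noise profile. Let $\mathcal M$ be a nonempty Borel family of envelopes closed under addition. The following statements are equivalent.

(I) One causal controller stabilizes every plant in $\Sigma(\mathcal M)$.

(II) One causal controller is well posed for every plant in $\Sigma(\mathcal M)$.

(III) Either $\liminf_{v\to\infty}\sigma(v)^2/v=0$, or $\mathcal M$ has a bounding function.

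When these hold and $\lambda>0$ is given, the controller can be chosen so that, almost surely, its parameters change finitely often and $|x(t)|+|u(t)|=O(e^{-\lambda t})$.

*Proof.* Statement (I) implies (II) by definition. Theorems 1 and 2 show that (III) implies (I) and the last assertion. If (III) fails, then $\sigma_*>0$, and by Lemma 3 the set $\Sigma(\mathcal M)$ contains every plant that has an envelope. Theorem 3 then shows that (II) fails. ∎

## 4. Example studies

The examples in this section are analytical. Consider the second-order system of [15] with control-dependent noise added:

$$
\begin{aligned}
dx_1&=\big(x_2+x_1\sin x_1+0.5x_1\sin(x_2t)\big)dt+x_1\cos x_1\,d\omega_0+\beta\sigma(|x_2|)\,d\omega_1,\\
dx_2&=\big((1+0.5\sin x_1)u+0.02x_2+x_2\cos x_2\big)dt+\sin x_2\,d\omega_0+\beta\sigma(|u|)\,d\omega_2.
\end{aligned}\tag{27}
$$

Let $0<\beta\le1$ and $\sigma(v)=\min(v,v^\mu)$ with $\mu>0$. This plant belongs to $\Sigma(2)$.

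**Case 1: $\mu<1/2$.** The sequence $v_k=8^{k/(1-2\mu)}$ satisfies (16). The controller of Theorem 2 stabilizes (27). It still does so if the nonlinearities and disturbances are replaced by any others satisfying Assumptions 1 and 2.

**Case 2: $\mu\ge1/2$, with growth known to be polynomial.** The degree and the coefficients may be unknown, since $\Phi(\rho)=e^\rho$ is a bounding function for all polynomial envelopes. Theorem 1 applies. For (27) one may take $p^*=2$, and (15) shows that the final value of $\hat p$ has expectation at most $3$.

**Case 3: $\mu\ge1/2$, with no growth information.** By Theorem 4, no controller is well posed for the whole class. The critical exponent $\mu=1/2$ belongs to this case. There one may take $\kappa=\beta^{-2}$, and the disturbance that defeats a given controller on (21) is

$$
\Delta_1=\min\big\{(2+2\beta^2)\min(x_2^2,|x_2|),\ H(x_1)\big\}.
$$

Without the noise term, the controller of Theorem 2 for $\sigma\equiv0$ stabilizes (21) with this disturbance for every $H$. The obstruction is thus caused by the noise, for every $\beta>0$.

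## 5. Conclusion

For the stochastic strict-feedback class (1)–(2), the need for prior growth information is decided by $\liminf_{v\to\infty}\sigma(v)^2/v$. When this number is zero, one switching neural controller stabilizes the whole class. When it is positive, the adaptive bounding assumption is necessary and sufficient for Borel families of envelopes closed under addition.

The controllers establish what is possible, and no useful bounds on their gains or search times are claimed. The necessity proof uses a disturbance that depends on $x_2$, as the model of [15] permits. It remains open whether a bounding function is needed for $\sigma_*>0$ when the only unknowns are time-invariant functions $f_i(\bar x_i)$.
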